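# When Does Usable Information Recover a Markov Tree?

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive $\mathcal V$-information has been proposed as a replacement for mutual information in Chow–Liu structure learning, and has been reported to find the right tree even when $\mathcal V$ is misspecified. We determine when this can be guaranteed. The maximum directed spanning tree is consistent exactly when $\mathcal V$-information is symmetric and obeys data processing, and we classify the families with these properties. No nontrivial one has uniformly bounded log-likelihoods, which the existing finite-sample guarantee assumes. Nevertheless, the same estimates can identify the tree when either the encoder or the output layer is unconstrained. For Gaussian outputs, we describe all matrices of $\mathcal V$-information that a given tree can produce. We then give an edge test whose tolerance to estimation error is exactly optimal for every edge of every instance. Its sample complexity is minimax optimal and requires no density estimation.

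## 1 Introduction

Finding out which variables interact directly is a basic step in modeling data. When the interactions form a tree, that tree is the maximum spanning tree for mutual information (Chow & Liu, 1968). Mutual information is hard to estimate in high dimensions, so Xu et al. (2020) replace it with predictive $\mathcal V$-information, the reduction in log-loss available to a restricted family of predictors. Since this quantity is asymmetric, they maximize over directed trees. They prove that the estimated tree has a nearly maximal score, and observe in experiments that it is usually the true tree.

A maximal score does not guarantee this. Consider a Gaussian Markov chain $A-B-C$ with variances $1,2,\frac12$ and squared edge correlations $0.8$ and $0.2$. For Gaussian predictors of fixed variance, the weight of an arrow is the variance it explains. The three orientations of the true chain score $1.7$, $0.9$ and $1.2$. The wrong tree $C\to A\to B$ scores $1.76$.

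We ask which predictive families avoid such errors, and what the others reveal about the tree. The answer to the first question is restrictive. Asymmetry and the failure of data processing, the two features that distinguish usable information, are each enough to make the algorithm inconsistent. A nontrivial consistent observer must be able to preprocess its input arbitrarily and fit every marginal distribution.

The answer to the second question is more favorable. Many families obey data processing on one side only. We show exactly which edges this determines, and how much estimation error each edge can withstand. For least squares predictors, the required sample size is inversely proportional to a gap in explained variance, and this rate is optimal.

## 2 Definitions and Notations

All variables take values in a standard Borel space $\mathcal X$ with reference measure $\nu$. A predictor $f$ measurably assigns a density $f[x]$ to each $x\in\mathcal X\cup\{\varnothing\}$. Following Xu et al. (2020), a *predictive family* $\mathcal V$ is a nonempty set of predictors with *optional ignorance*: if some member ever outputs $q$, then the predictor that always outputs $q$ is a member. We write $\mathcal Q$ for the set of outputs, and
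$$H_{\mathcal V}(Y|X)=\inf_{f\in\mathcal V}\mathbb E[-\log f[X](Y)],\qquad H_{\mathcal V}(Y)=\inf_{q\in\mathcal Q}\mathbb E[-\log q(Y)],$$
$$I_{\mathcal V}(X\to Y)=H_{\mathcal V}(Y)-H_{\mathcal V}(Y|X).$$

We consider only laws for which these are finite. The quantity $I_{\mathcal V}$ is nonnegative and vanishes on independent pairs (Xu et al., 2020, Proposition 2). For a fixed law of $Y$ it is convex in the joint law, being a constant minus an infimum of linear functions.

Given $X_1,\dots,X_m$ with $m\ge3$, put $W_{ij}=I_{\mathcal V}(X_i\to X_j)$ for $i\ne j$. With unlimited data, the algorithm of Xu et al. maximizes
$$C(g)=\sum_{(i\to j)\in g}W_{ij}$$
over spanning trees $g$ directed away from a root. Note that $\sum_jH_{\mathcal V}(X_j)-C(g)$ is the best log-loss of a Bayesian network on $g$ with local models in $\mathcal V$. The algorithm is therefore maximum likelihood under possible misspecification.

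A density or kernel is *regular* if its logarithm is bounded. In the *regular setting*, $\nu$ is a probability measure and all predictors and laws are regular, with no common bound. This includes positive distributions on finite alphabets.

**Definition 1 (Consistency).** In the regular setting, $\mathcal V$ is *consistent* if the following holds. Whenever the law is Markov on a tree $T$ and all adjacent pairs are dependent, some maximizer of $C$ is an orientation of $T$.

Ties are resolved in the algorithm's favor, which makes our negative results stronger.

**Definition 2 (Data processing).** A family satisfies the *input inequality* if $I_{\mathcal V}(Z\to Y)\le I_{\mathcal V}(X\to Y)$ for all Markov chains $Z-X-Y$. It satisfies the *output inequality* if $I_{\mathcal V}(Y\to Z)\le I_{\mathcal V}(Y\to X)$ for all such chains.

### 2.1 Important Special Cases

A *head family* consists of all predictors with outputs in a given set $\mathcal Q$. It models an arbitrarily flexible encoder followed by a fixed output layer. For the *Gaussian head* $\mathcal Q=\{\mathcal N(\mu,\frac12I)\}$ on $\mathbb R^d$,
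$$I_{\mathcal V}(X\to Y)=\operatorname{tr}\operatorname{Cov}(\mathbb E[Y|X]).$$

In the regular setting, a *critic class* $\mathcal C$ is a set of bounded functions $c(x,y)$ that contains $0$ and is closed under adding bounded functions $a(x)+b(y)$. Functions equal almost everywhere are identified. The family $\mathcal V_{\mathcal C}$ consists of the predictors $f_c[x](y)\propto e^{c(x,y)}$, with any regular density as $f[\varnothing]$.

The *rows* of $c$ are the points in the essential range of $x\mapsto c(x,\cdot)\in L^1(\nu)$. A *rewiring* of $c$ is a function all of whose rows are rows of $c$. On a finite alphabet, this is just $c(\tau(x),y)$ for a map $\tau$. We call $\mathcal C$ *complete* if it is closed under rewiring and transposition.

**Proposition 1.**

1. Every head family satisfies the input inequality.
2. If $(X,Y)$ has regular density $\pi$, and $\pi_c\propto e^c$ is a joint density, then
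$$I_{\mathcal V_{\mathcal C}}(X\to Y)=I(X;Y)-\inf_{c\in\mathcal C}\mathrm{KL}(\pi\|\pi_c).\tag{1}$$
If $\mathcal C$ is closed under rewiring, the input inequality holds. If its transpose is, the output inequality holds.
3. Let $\Phi$ be any nonempty class of bounded encoders $\mathcal X\to\mathbb R^r$. The predictors $f[x](y)\propto e^{\langle\phi(x),t(y)\rangle+b(y)}$, with $\phi\in\Phi$ and arbitrary bounded $t,b$, satisfy the output inequality.

On a finite alphabet, part 3 covers any network that ends in an unconstrained softmax layer. However weak its encoder is, processing the target cannot create usable information.

## 3 Consistency of the $\mathcal V$-information Tree

### 3.1 A complete characterization

Let $\overline{\mathcal V}$ be the set of regular kernels whose logarithms are $L^1(\nu\otimes\nu)$ limits of logarithms of members of $\mathcal V$. Define $\overline{\mathcal Q}$ likewise.

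**Theorem 1.** In the regular setting, the following are equivalent.

1. $\mathcal V$ is consistent.
2. $\mathcal V$ is consistent on three and four variables.
3. $I_{\mathcal V}$ is symmetric and satisfies the input inequality.
4. Either $I_{\mathcal V}\equiv0$, or $\overline{\mathcal V}=\overline{\mathcal V_{\mathcal C}}$ for a complete critic class $\mathcal C$.

If these hold and every edge of $T$ has positive weight, then every maximizer is an orientation of $T$.

Shannon information is not the only solution. For example, the critics $\langle s(x),t(y)\rangle+a(x)+b(y)$, with arbitrary bounded $s,t:\mathcal X\to\mathbb R^r$, form a complete class. These are the association models of Goodman (1985). So an observer may limit the rank of the dependence it sees, but it may not limit how features are computed or which marginals it can fit.

**Corollary 1.** If $\mathcal V$ is consistent and $I_{\mathcal V}\not\equiv0$, then $\overline{\mathcal Q}$ contains every regular density. In particular:

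1. There is no $B$ such that $|\log f[x](y)|\le B$ for all $f,x,y$.
2. If $\mathcal V$ is a head family, then $I_{\mathcal V}$ is Shannon information.

Theorem 2 of Xu et al. (2020) assumes such a bound $B$. Its conclusion concerns the score, and we do not contradict it. However, every nontrivial family that it covers prefers a wrong tree on some distribution, even with unlimited data.

### 3.2 On the size of the error

The error can involve almost the whole tree.

**Proposition 2.** For every $m\ge3$ and $\delta>0$, there is a nondegenerate Gaussian law on $\mathbb R^m$, Markov on a star and with all variances in $[1,1+\delta]$, for which $C$ has a unique maximizer and $m-2$ of its $m-1$ edges are wrong. This holds for the Gaussian head and for its linear subfamily.

Standardizing the variables repairs this example, but it does not repair the method. Our proof that consistency forces symmetry uses only finiteness. It therefore applies to Gaussian regression with a fitted constant variance, whose information is $\frac12\log(\operatorname{Var}Y/\mathbb E\operatorname{Var}(Y|X))$. This is scale invariant but asymmetric, as $Y=X^2+N$ with independent standard normal $X,N$ shows.

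## 4 Structure Learning with One-Sided Data Processing

Set $W_{jj}=+\infty$. Let $\mathcal M_T$ be the set of nonnegative matrices, finite off the diagonal, such that
$$W_{ij}\le W_{kj}\quad\text{whenever $k$ lies on the path from $i$ to $j$ in $T$.}$$
For a law that is Markov on $T$, the input inequality gives $W\in\mathcal M_T$. The output inequality gives $W^\top\in\mathcal M_T$, in which case the test below is applied to $W^\top$.

We first show that $W$ need not satisfy any further constraint.

**Theorem 2.**

1. For the Gaussian head on $\mathbb R$, the matrices of laws that are Markov on $T$ are exactly the members of $\mathcal M_T$.
2. Consider any head family, and put $h(P)=\inf_{q\in\mathcal Q}\mathbb E_P[-\log q]$. Suppose that $\{\log q:q\in\mathcal Q\}$ obeys the uniform strong law of large numbers under two nonatomic laws $P_+,P_-$, and that
$$A=h\big(\tfrac12P_++\tfrac12P_-\big)-\tfrac12h(P_+)-\tfrac12h(P_-)>0.$$
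Then every $W\in\mathcal M_T$ with off-diagonal entries at most $A$ is a limit of matrices of laws that are Markov on $T$.

Thus, for these heads, only comparisons within a column carry information about the tree. The score $C$ trades entries of different columns against each other. We use instead
$$S_W(u,v)=\min_{w\notin\{u,v\}}\ \max_{j\ne w}\ \big[\min(W_{uj},W_{vj})-W_{wj}\big].\tag{2}$$
This is positive when every third variable is less useful than both $u$ and $v$ for some target. All scores can be computed in $O(m^4)$ operations.

For an edge $\{u,v\}$ of $T$, we also define the *local gap* $\Delta(u,v)$. It is the smallest of the numbers $W_{uv}-W_{u'v}$ and $W_{vu}-W_{v'u}$, over neighbors $u'\neq v$ of $u$ and neighbors $v'\neq u$ of $v$. Matrix norms below ignore the diagonal.

**Theorem 3.** For every $W\in\mathcal M_T$ and every pair $\{u,v\}$,
$$\max(S_W(u,v),0)=2\min\big\{\|W-W'\|_\infty:\ W'\in\mathcal M_{T'},\ \{u,v\}\notin T'\big\}.$$
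In particular, $S_W\le0$ on non-edges. On edges, $S_W\ge\Delta$.

**Corollary 2.** Let $W\in\mathcal M_T$ and $\|\hat W-W\|_\infty\le\varepsilon$.

1. Reporting the pairs with $S_{\hat W}>2\varepsilon$ gives no false edge, and finds every edge with $S_W>4\varepsilon$.
2. For the Gaussian head, take any rule based on $\hat W$ that never reports a false edge on $\varepsilon$-accurate input. For every $W\in\mathcal M_T$ and every edge with $S_W\le4\varepsilon$, the rule misses that edge on some $\varepsilon$-accurate input.
3. For regular laws and any of the families shown in Proposition 1 to satisfy one of the two inequalities, every edge has positive score, provided every edge carries positive usable information in both directions.

Part 1 needs no assumption on the other edges. A weak edge elsewhere in the tree does not affect the recovery of a strong one.

## 5 PAC Guarantees for Tree Recovery

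Uniform convergence gives $\varepsilon$ of order $n^{-1/2}$ from $n$ samples, and hence a sample size of order $\Delta^{-2}$. For the Gaussian head, the differences that matter concentrate faster.

Suppose $\|X_j\|\le R$ for all $j$. Let $\mathcal F$ be a class of regression functions into the ball of radius $R$, containing a sup-norm $\rho$-net of size $N$. Suppose that for each $i\ne j$, some $\phi_{ij}\in\mathcal F$ satisfies
$$\mathbb E\|\phi_{ij}(X_i)-\mathbb E[X_j|X_i]\|^2\le\beta.$$
The empirical $\mathcal V$-information of the predictors $\mathcal N(\phi(x),\frac12I)$ is
$$\hat W_{ij}=\hat L_j-\inf_{\phi\in\mathcal F}\hat{\mathbb E}\|X_j-\phi(X_i)\|^2,$$
where $\hat{\mathbb E}$ averages over $n$ independent samples. The baseline $\hat L_j$ cancels in (2). We keep $W$ and $\Delta$ for the full Gaussian head.

**Theorem 4.** Let the law be Markov on $T$, and put
$$\varepsilon=2\beta+4R\rho+\frac{38R^2\log(4m^3N/\delta)}{n}.$$
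With probability at least $1-\delta$, every non-edge has $S_{\hat W}\le\varepsilon$, and every edge has $S_{\hat W}\ge\Delta/2-\varepsilon$.

In particular, suppose that all local gaps are at least $\Delta_0$ and that $2\beta+4R\rho\le\Delta_0/8$. Then
$$n=O\!\left(\frac{R^2\log(mN/\delta)}{\Delta_0}\right)$$
samples suffice for the $m-1$ highest-scoring pairs to form $T$. Only the conditional means are modeled, and the dimension enters only through $R$ and $\mathcal F$. Both logarithmic terms are necessary.

**Proposition 3.** Let $0<\Delta_0\le R^2/4$. In each of the following cases, there is a class $\mathcal F$ such that every estimator of $T$ fails with probability at least $\frac12$ on some law with $\beta=\rho=0$ and all local gaps equal to $\Delta_0$.

1. $m\ge4$, $N\le m$ and $n\le R^2\log m/(12\Delta_0)$.
2. $m=3$, $N\le2^{K+2}$ and $n\le R^2K/(6\Delta_0)$, for any sufficiently large integer $K$.

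## 6 Related Work

**Structure learning under misspecification.** Least squares scores are known to depend on the scale of the variables and to select wrong graphs (Loh & Bühlmann, 2014; Reisach et al., 2021). Our opening example is of this kind. Jakobsen et al. (2022) prove consistency of a directed spanning tree method for additive noise models under an identifiability condition. Theorem 1 characterizes consistency over all predictive families, including scale invariant ones.

**Symmetry and data processing.** Symmetry of $I_{\mathcal V}$ is a two-variable form of the complete model equivalence of Geiger & Heckerman (2002). Pimentel & Cotterell (2021) relate the symmetry of their Bayesian mutual information to Bayes' rule, as does the first step of our classification. Jiao et al. (2015) single out log-loss by a data processing axiom for unrestricted predictors. Here the loss is fixed and the family varies.

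**Pruning by data processing.** Removing edges by data processing goes back at least to ARACNE (Margolin et al., 2006). The closest work to Section 4 is that of Chatterjee & Vidyasagar (2022), who recover polytree skeletons of scalar variables from a one-sided inequality for the $\xi$-correlation. The idea that one side suffices is theirs, and their pruning step corresponds to restricting (2) to $j\in\{u,v\}$ with threshold zero. The condition defining $\mathcal M_T$ is known in social choice as single-peakedness on a tree (Demange, 1982; Trick, 1989). We add the realization theorem, the exact distance formula and the optimal sample size.

**Fast rates.** Sharp rates for the Chow–Liu algorithm are known for Ising trees (Bresler & Karzand, 2020) and finite alphabets (Bhattacharyya et al., 2021). Theorem 4 uses the standard variance bound for excess squared loss to obtain a fast rate without a likelihood model.

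## 7 Conclusion

Maximizing $\mathcal V$-information over directed trees is consistent only for trivial families and complete critic classes. The estimates themselves are useful more widely. If either end of the predictor is unconstrained, comparing them one column (or one row) at a time identifies edges. For Gaussian outputs, no other use of the matrix tolerates more error.

## A Proofs

### A.1 Proof of Proposition 1

(1) Realize $Z$ as $\tau(X,\omega)$, with $\omega$ independent of $(X,Y)$. The loss of $f[Z]$ is the average over $\omega$ of the losses of the predictors $x\mapsto f[\tau(x,\omega)]$, all of which belong to $\mathcal V$. Hence $H_{\mathcal V}(Y|X)\le H_{\mathcal V}(Y|Z)$.

(2) All regular marginals are available, so $H_{\mathcal V_{\mathcal C}}(Y)=H(Y)$. Adding a suitable bounded $a(x)$ to $c$ gives $\pi_c$ the same first marginal as $\pi$, without changing $f_c$. The chain rule for KL divergence then gives (1).

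Suppose $\mathcal C$ is closed under rewiring. Fix $c$ and a chain $Z-X-Y$. For a row $r$ of $c$, let $\ell(x,r)$ be the expected loss of the density proportional to $e^r$, given $X=x$. This is continuous in $r$, since the rows are uniformly bounded. From a countable dense set of rows, choose for each $x$ the first one with $\ell(x,r)\le\inf_{r'}\ell(x,r')+\eta$. This defines a measurable rewiring. Since $c(Z,\cdot)$ is almost surely a row, the loss of the rewiring exceeds that of $f_c[Z]$ by at most $\eta$. The input inequality follows.

By (1), $I_{\mathcal V_{\mathcal C}}(X\to Y)=I_{\mathcal V_{\mathcal C^\top}}(Y\to X)$, which gives the statement about the output inequality.

(3) The critics are $\langle\phi(x),t(y)\rangle+a(x)+b(y)$. After transposition, their rows lie in the finite-dimensional, hence closed, affine space $a+\operatorname{span}(1,\phi_1,\dots,\phi_r)$. A rewiring therefore only changes $t$ and $b$, and part 2 applies. ∎

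### A.2 Proof of Theorem 1 and Corollary 1

We begin with two lemmas. By a row of a kernel $f$, we mean a density whose logarithm is a row of $\log f$.

**Lemma 1.** Let $(X,Y)$ have regular density $p(x)f[x](y)$.

- (a) The infima defining $H_{\mathcal V}$ may be taken over $\overline{\mathcal V}$ and $\overline{\mathcal Q}$.
- (b) $H_{\mathcal V}(Y|X)\ge H(Y|X)$, with equality if and only if $f\in\overline{\mathcal V}$. Likewise $H_{\mathcal V}(X)\ge H(X)$, with equality if and only if $p\in\overline{\mathcal Q}$.
- (c) Every row of a member of $\overline{\mathcal V}$ lies in $\overline{\mathcal Q}$.

*Proof.* The data density is bounded, so the loss is $L^1$-continuous in the log-predictor. This proves (a) and the "if" parts of (b). The excess loss is a KL divergence, and Pinsker's inequality gives
$$\int\pi\,|\log(\pi/\pi')|\le \mathrm{KL}(\pi\|\pi')+\sqrt{2\,\mathrm{KL}(\pi\|\pi')}.$$
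As $\pi$ is bounded below, the "only if" parts follow. For (c), an $L^1(\nu\otimes\nu)$-convergent sequence has a subsequence that converges in $L^1(\nu)$ for almost every $x$. ∎

**Lemma 2.** Suppose the input inequality holds in the regular setting. For every regular chain $Z-X-Y$, there is $\alpha>0$ such that $I_{\mathcal V}(Z\to Y)\le(1-\alpha)I_{\mathcal V}(X\to Y)$.

*Proof.* Choose $\alpha>0$ so that the density of $Z$ given $X$ is at least $2\alpha$. This kernel equals $\alpha\nu+(1-\alpha)K$ for a regular kernel $K$. By convexity, $I_{\mathcal V}(Z\to Y)$ is at most the corresponding mixture of informations. The first is zero, and the second is at most $I_{\mathcal V}(X\to Y)$. ∎

The implication (1)⇒(2) is immediate.

**(2)⇒(3).** Suppose that some regular pair has $a=I_{\mathcal V}(X\to Y)>b=I_{\mathcal V}(Y\to X)$. Then $X$ and $Y$ are dependent. Let $q$ be the density of $Y$, and choose a nonzero function $h$ with $|h|\le\frac12$ and $\mathbb Eh(Y)=0$. Form the chain $X-Y-Y'-X'$, where $(X',Y')$ has the law of $(X,Y)$ and $(Y,Y')$ has density
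$$q(y)q(y')\big(1+\eta h(y)h(y')\big),\qquad 0<\eta\le1.$$
The chain is regular, and its adjacent pairs are dependent. By convexity in $\eta$, the middle edge has weight $O(\eta)$ in both directions.

An orientation of this chain uses $X\to Y$ only if $X$ is the root, and $X'\to Y'$ only if $X'$ is the root. Its score is therefore at most $a+b+O(\eta)$. The tree with arrows $X\to Y$, $X\to X'$ and $X'\to Y'$ scores at least $2a$. For small $\eta$ this contradicts (2), so $I_{\mathcal V}$ is symmetric.

Next, suppose a chain $Z-X-Y$ has $I_{\mathcal V}(Z\to Y)>I_{\mathcal V}(X\to Y)$. Then $Z$ and $Y$ are dependent, so both adjacent pairs are. By symmetry, the tree $\{ZX,ZY\}$ scores strictly more than $\{ZX,XY\}$, again contradicting (2).

**(3)⇒(1).** Let $\{i,j\}$ be a non-edge, and let $\{u,v\}$ be an edge on its path, in the order $i,u,v,j$. Then
$$W_{ij}\le W_{uj}=W_{ju}\le W_{vu}.$$
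So $T$ is a maximum spanning tree. If $W_{vu}>0$, Lemma 2 gives $W_{ij}<W_{vu}$, because $i\ne u$ or $j\ne v$. This also proves the last sentence of the theorem.

**(4)⇒(3).** The case $I_{\mathcal V}\equiv0$ is clear. Otherwise, $\overline{\mathcal V}$ contains all regular constant kernels, so $\overline{\mathcal Q}$ contains all regular densities by Lemma 1(c). Hence $I_{\mathcal V}=I_{\mathcal V_{\mathcal C}}$ by Lemma 1(a), and Proposition 1 applies.

**(3)⇒(4).** Assume $I_{\mathcal V}\not\equiv0$.

*Step 1: reversal.* Let $p\in\overline{\mathcal Q}$ and $f\in\overline{\mathcal V}$, and write $p(x)f[x](y)=q(y)g[y](x)$. Under this law, symmetry and Lemma 1(b) give
$$H_{\mathcal V}(Y)+H_{\mathcal V}(X|Y)=H_{\mathcal V}(X)+H_{\mathcal V}(Y|X)=H(X,Y).$$
By Lemma 1(b) again, $q\in\overline{\mathcal Q}$ and $g\in\overline{\mathcal V}$.

*Step 2: rewiring.* Let $f'$ be a rewiring of $f\in\overline{\mathcal V}$. We show that $f'\in\overline{\mathcal V}$. By approximation, we may assume that $f'$ takes finitely many values $q_1,\dots,q_r$, all rows of $f$. The sets
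$$B_i=\{x:\|\log f[x]-\log q_i\|_1<\eta\}$$
have positive measure. Draw $Z\sim\nu$ and $Y\sim f'[Z]$. When $f'[Z]=q_i$, draw $X$ from $(1-\eta)\nu(\cdot|B_i)+\eta\nu$. The chain $X-Z-Y$ is regular, so
$$H_{\mathcal V}(Y|Z)\le H_{\mathcal V}(Y|X)\le\mathbb E[-\log f[X](Y)]\le H(Y|Z)+O(\eta).$$
Let $\eta\to0$ and apply Lemma 1(b).

*Step 3: all marginals are available.* Write $p^{z,E}$ for the density proportional to $p\,e^{z\mathbf 1_E}$. Let
$$G=\{z\in\mathbb R:\ p^{z,E}\in\overline{\mathcal Q}\text{ for all }p\in\overline{\mathcal Q}\text{ and all measurable }E\}.$$
This set is closed under sums and limits, and also under negation, since $p^{-z,E}=p^{z,E^c}$. So $G$ is a closed subgroup of $\mathbb R$.

We claim that if $q_0,q_1$ are rows of one member of $\overline{\mathcal V}$, then $G$ contains the essential range of $z(y)=\log(q_1(y)/q_0(y))$. Fix $p$ and $E$. By Step 2, the kernel $f^E$ equal to $q_1$ on $E$ and to $q_0$ elsewhere lies in $\overline{\mathcal V}$. Its reversal with prior $p$ is $g[y]=p^{z(y),E}$. By Step 1 and Lemma 1(c), this lies in $\overline{\mathcal Q}$ for almost every $y$. Taking limits gives $p^{z,E}\in\overline{\mathcal Q}$ for every $z$ in the essential range, which proves the claim.

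Since $I_{\mathcal V}\not\equiv0$, some member of $\overline{\mathcal V}$ has two different rows $q_0,q_1$. Hence $G$ contains some $z_0>0$. Choose $E$ with $q_0(E)\neq q_1(E)$, so that $0<\nu(E)<1$. Reverse $f^E$ with any prior in $\overline{\mathcal Q}$, replace the resulting marginal $q$ by $q^{kz_0,E}$, and reverse again. By Step 1, we obtain a member of $\overline{\mathcal V}$ with rows $q_0^{kz_0,E}$ and $q_1^{kz_0,E}$. Their log-ratio differs from $\log(q_1/q_0)$ by a constant, so the claim gives
$$\log\frac{1+(e^{kz_0}-1)\,q_1(E)}{1+(e^{kz_0}-1)\,q_0(E)}\in G,\qquad k=1,2,\dots$$
This sequence is bounded and strictly monotone. So $G$ is not discrete, and therefore $G=\mathbb R$. It follows that $\overline{\mathcal Q}$ is closed under reweighting by $e^b$ for all simple functions $b$. By uniform approximation, it contains every regular density.

*Step 4: the critic class.* Let $\mathcal C$ consist of the functions $\log f[x](y)+a(x)$, with $f\in\overline{\mathcal V}$ and $a$ bounded. For $c\in\mathcal C$, the first marginal of $\pi_c$ lies in $\overline{\mathcal Q}$ by Step 3, so $c^\top\in\mathcal C$ by Step 1. Thus $\mathcal C$ is closed under transposition, and hence under adding $b(y)$. It contains $0$ by Step 3 and optional ignorance, and it is closed under rewiring by Step 2. The kernels $f_c$ are exactly the members of $\overline{\mathcal V}$. This proves (4). ∎

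Step 3 is the first assertion of Corollary 1. A uniform bound $B$ would pass to $\overline{\mathcal Q}$, whereas $\log p^{z,E}$ is unbounded as $z\to\infty$. For a head family, kernels with finitely many values in $\mathcal Q$ approximate every regular kernel, so Lemma 1(b) gives $I_{\mathcal V}=I$. ∎

### A.3 Proof of Proposition 2

Number the variables $0,\dots,m-1$, with center $0$. Fix $1+\delta>u_0>\dots>u_{m-1}>1$. Let $r_0=1$, and let $r_i=1-\eta^{m-i}$ for $i\ge1$. Give $X_i$ variance $u_i/r_i$ and squared correlation $r_i$ with the center. For small $\eta>0$, the variances lie in $[1,1+\delta]$.

For $i\neq j$, the squared correlation of $X_i$ and $X_j$ is $r_ir_j$, so $W_{ij}=r_iu_j$. Let $U_i$ be the sum of $u_j$ over the children $j$ of $i$ in $g$. Then
$$\sum_ju_j-C(g)=u_{\rm root}+\sum_{i=1}^{m-1}\eta^{m-i}U_i .$$
There are finitely many trees. For small $\eta$, a maximizer therefore minimizes $(u_{\rm root},U_{m-1},\dots,U_1)$ lexicographically.

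The root must be $m-1$. Suppose the tree starts with the unbranched path $m-1\to\dots\to i$, where $i\ge1$. Then $i$ has a child among $0,\dots,i-1$, and $U_i$ is minimal exactly when its only child is $i-1$. So the unique maximizer is $m-1\to\dots\to1\to0$. Only its last edge belongs to the star. ∎

### A.4 Proof of Theorem 2

Proposition 1 shows that all matrices of laws that are Markov on $T$ lie in $\mathcal M_T$. Conversely, let $W\in\mathcal M_T$ have off-diagonal entries at most $A$, where in part 1 we may choose any sufficiently large $A$. Put $p_{ij}=W_{ij}/A$ for $i\ne j$, and $p_{jj}=1$.

Independently for each $j$, draw a uniform sign $\xi_j$ and broadcast it from $j$ along $T$. If $k$ is the neighbor of $i$ toward $j$ and has received the sign, it passes the sign to $i$ with probability $p_{ij}/p_{kj}\le1$, where $0/0=0$. Let $Z_i(j)=\xi_j$ if $i$ receives the sign, and $Z_i(j)=0$ otherwise. Then $\Pr(Z_i(j)\ne0)=p_{ij}$, and given $Z_i$, any sign that was not received is uniform. The vectors $Z_i$ are Markov on $T$, since the broadcasts are independent and each is Markov on $T$.

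For each $i$, we choose finitely supported laws $P_{i,z}$ with disjoint supports for different $z$. Given the $Z_i$, draw $X_i\sim P_{i,Z_i}$ independently. Since $X_i$ determines $Z_i$, the law of $(X_i)$ also factorizes over $T$.

(1) Let $P_{i,z}$ be uniform on $\{\sqrt A\,z(i)\pm\kappa_z\}$, for distinct numbers $\kappa_z\in(0,\sqrt A)$. Then $\mathbb E[X_j|X_i]=\sqrt A\,Z_i(j)$ for $i\ne j$, and its variance is $Ap_{ij}=W_{ij}$.

(2) Let $P_{i,z}$ be the empirical law of a large sample from $P_{z(i)}$, with independent samples for different $(i,z)$. The supports are almost surely disjoint, since $P_\pm$ are nonatomic. Fix samples for which all expected losses are within $\eta$ of their values under $P_{z(i)}$.

Since $X_i$ has finite support, $I_{\mathcal V}(X_i\to X_j)=h(P_{X_j})-\mathbb E\,h(P_{X_j|X_i})$. Replacing every $P_{j,z}$ by $P_{z(j)}$ changes each of these two terms by at most $\eta$. After the replacement, the conditional law is $P_{\xi_j}$ with probability $p_{ij}$, and $\frac12P_++\frac12P_-$ otherwise. So the information is within $2\eta$ of $Ap_{ij}$. ∎

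### A.5 Proof of Theorem 3 and Corollary 2

*Non-edges.* Let $w$ be an interior vertex of the path from $u$ to $v$. For every $j\neq w$, the vertex $w$ lies on the path from $j$ to $u$ or on the path from $j$ to $v$. Hence $W_{wj}\ge\min(W_{uj},W_{vj})$, and $S_W(u,v)\le0$. Both sides of the formula vanish.

*Edges.* Removing the edge $\{u,v\}$ splits $T$ into two sides. If $w\ne u$ is on the side of $u$, take $j=v$ in (2). This gives $W_{uv}-W_{wv}\ge W_{uv}-W_{u'v}$, where $u'$ is the neighbor of $u$ toward $w$. The other side is symmetric. Therefore $\gamma:=S_W(u,v)\ge\Delta(u,v)\ge0$.

The score is $2$-Lipschitz in $W$, and it is nonpositive on $\mathcal M_{T'}$ when $\{u,v\}\notin T'$. So the distance in the theorem is at least $\gamma/2$.

For the reverse bound, let $w$ attain the minimum in (2). We may assume that $w$ is on the side of $v$. Obtain $T'$ by replacing $\{u,v\}$ with $\{u,w\}$. We claim that
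$$W_{kj}\ge W_{ij}-\gamma\quad\text{whenever $k$ lies on the $T'$-path from $j$ to $i$.}\tag{3}$$
This is clear if $k$ also lies on the $T$-path from $j$ to $i$. Otherwise, $i$ and $j$ are on different sides, and $k$ lies on the $T$-path from $j$ to $w$. Both $u$ and $v$ then lie on the $T$-path from $j$ to $i$, so
$$W_{kj}\ge W_{wj}\ge\min(W_{uj},W_{vj})-\gamma\ge W_{ij}-\gamma.$$

Now root $T'$ at $j$. For $k\ne j$, put $W'_{kj}=\max(0,\max_iW_{ij}-\gamma/2)$, where $i$ ranges over $k$ and its descendants. Then $W'\in\mathcal M_{T'}$, and (3) gives $\|W-W'\|_\infty\le\gamma/2$. This proves Theorem 3. ∎

Part 1 of Corollary 2 follows from the Lipschitz bound. For part 2, the midpoint of $W$ and $W'$ is within $\gamma/4\le\varepsilon$ of both matrices. By Theorem 2, $W'$ comes from a law that is Markov on $T'$, so the rule cannot report $\{u,v\}$ at the midpoint. For part 3, Lemma 2 makes every local gap positive. In the case of the output inequality, apply it to the transposed critic class. ∎

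### A.6 Proof of Theorem 4

Write $\mu_{kj}=\mathbb E[X_j|X_k]$ and $L=\log(4m^3N/\delta)$. Let $k\ne j$ lie on the path from $i$ to $j$, allowing $k=i$. For $\phi\in\mathcal F$, put
$$D=\|X_j-\phi(X_i)\|^2-\|X_j-\mu_{kj}\|^2.$$
The Markov property gives $\mathbb E[X_j|X_i,X_k]=\mu_{kj}$ and $\mathbb E[\mu_{kj}|X_i]=\mu_{ij}$. Hence
$$\mathbb ED=\mathbb E\|\phi(X_i)-\mu_{kj}\|^2\ge\mathbb E\|\mu_{ij}-\mu_{kj}\|^2=W_{kj}-W_{ij}.$$
Also $|D|\le4R^2$ and $|D|\le4R\|\phi(X_i)-\mu_{kj}\|$, so $\mathbb ED^2\le16R^2\,\mathbb ED$. By Bernstein's inequality, with probability at least $1-2e^{-L}$,
$$|\hat{\mathbb E}D-\mathbb ED|\le\sqrt{\frac{32R^2L\,\mathbb ED}{n}}+\frac{8R^2L}{3n}\le\frac{\mathbb ED}{2}+\frac{19R^2L}{n}.$$

Apply this to all triples $(i,k,j)$ and all members of the net, and also to each $\phi_{kj}$ with $i=k$. There are at most $2m^3N$ cases, so all the bounds hold with probability at least $1-\delta$. Passing from $\mathcal F$ to the net changes a loss by at most $4R\rho$. With $\hat\ell=\hat{\mathbb E}\|X_j-\mu_{kj}\|^2$, we get
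$$\inf_\phi\hat{\mathbb E}\|X_j-\phi(X_i)\|^2\ge\hat\ell+\tfrac12(W_{kj}-W_{ij})-4R\rho-\frac{19R^2L}n,$$
$$\inf_\phi\hat{\mathbb E}\|X_j-\phi(X_k)\|^2\le\hat\ell+\tfrac32\beta+\frac{19R^2L}n.$$
Subtracting gives
$$\hat W_{kj}-\hat W_{ij}\ge\tfrac12(W_{kj}-W_{ij})-\varepsilon.\tag{4}$$

For a non-edge, take an interior vertex $w$ of its path. Then (4) gives $\hat W_{wj}\ge\min(\hat W_{uj},\hat W_{vj})-\varepsilon$ for all $j\ne w$, so $S_{\hat W}\le\varepsilon$.

For an edge, and $w\neq u$ on the side of $u$, (4) gives $\hat W_{uv}-\hat W_{wv}\ge\Delta(u,v)/2-\varepsilon$. The other side is symmetric, so $S_{\hat W}\ge\Delta/2-\varepsilon$. ∎

### A.7 Proof of Proposition 3

(1) Let the variables be uniform on $\{\pm R\}$ and Markov on $T$, with edge correlation $\theta$. Choose $\theta^2\le\frac12$ so that the local gaps $R^2\theta^2(1-\theta^2)$ equal $\Delta_0$. Then $\theta^2\le2\Delta_0/R^2$. The regression functions are $x\mapsto\theta^\ell x$ for $1\le\ell<m$.

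Each such law has KL divergence at most $(m-1)\theta^2$ from the uniform law. Draw $T$ uniformly from the $m^{m-2}$ labeled trees. By Fano's inequality, the error probability is at least
$$1-\frac{n(m-1)\theta^2+\log2}{(m-2)\log m}\ge\frac12 .$$

(2) Let $\theta^2=3\Delta_0/R^2$. Independently for each ordered pair $(i,j)$, draw a uniform $U_{ij}\in\mathbb F_2^K$ and a sign $\xi_{ij}$. If $\{i,j\}\in T$, let
$$\mathbb E[\xi_{ij}|U_{ij}]=\theta(-1)^{\langle s_{ij},U_{ij}\rangle}$$
for a nonzero $s_{ij}\in\mathbb F_2^K$. Otherwise, let the sign be uniform and independent of $U_{ij}$.

Let $X_j$ be $R/\sqrt3$ times the following vector in $\mathbb R^3$. Its first two coordinates are the two signs $\xi_{ij}$ with $i\ne j$. Its third is an injective code in $(0,1)$ of the two strings $U_{ji}$, multiplied by an independent uniform sign. This law is Markov on $T$, with $W=\Delta_0$ on edges and $W=0$ on the non-edge. A nonzero regression function is specified by $s_{ij}$, an input string and an output coordinate, so there are at most $2^{K+2}$ regression functions in all.

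Draw the $s_{ij}$ independently and uniformly from the nonzero vectors. Distinct parities are orthogonal, so the law of $n$ samples of a dependent pair $(U_{ij},\xi_{ij})$ has $\chi^2$-divergence
$$\frac{(1+\theta^2)^n-1}{2^K-1}\le\frac{e^{K/2}}{2^K-1}$$
from the uniform law. This tends to zero as $K\to\infty$. For all three trees, the data are therefore within $o(1)$ in total variation of one common law. Any estimator succeeds with average probability at most $\frac13+o(1)$. ∎

## B Limitations and Future Work

Theorem 1 concerns one family used on all edges, and consistency over all regular Markov trees. An inconsistent family can still succeed on particular distributions, as in the experiments of Xu et al. (2020).

Our positive results assume that the data are Markov on a tree, and they recover only its undirected edges. Corollary 2 proves optimality among rules that see only the estimated matrix, whereas Proposition 3 applies to all estimators. We do not know whether some predictive family violates both data processing inequalities and still has matrices that determine every Markov tree.
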